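# Iteration Complexity of Multi-Task Quantile Regression with Bounded Response Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chao, Härdle and Yuan compute the nuclear norm penalized multi-task quantile regression estimator to accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations. That count makes no use of the randomness of the responses. We show how far it can be improved when the $n$ observations are conditionally independent with densities bounded by $\bar f$, and the $n\times p$ design is arbitrary with spectral norm at most $\sqrt n$. Over a ball of radius $R$, and up to logarithmic terms,
$$R\Big(\sqrt{\bar f/\epsilon}+\sqrt{p/n}\,/\epsilon\Big)$$
iterations suffice, for every penalty level and any dependence among the $m$ responses. The algorithm gives each residual its own smoothing parameter. We prove a matching worst-case lower bound, again up to logarithms, for all randomized methods that access the design through matrix products. It holds with Gaussian noise and a rank-one coefficient matrix. It requires a small penalty, $p\le n$, $\epsilon\lesssim1/\bar f$, $R\gtrsim\sqrt{p/n}/\bar f$, and a count of order at most $(p/m)^{1/4}$. Finally, an example with two covariates shows that, away from the median and in large samples, the original algorithm needs at least order $\epsilon^{-3/4}$ iterations for every fixed smoothing width.

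KEY WORDS: Adaptive smoothing; Modulus of smoothness; Nuclear norm; Oracle complexity; Quantile regression.

## 1. Introduction

When many responses share a set of predictors, their conditional quantiles can often be described by a few factors. Chao, Härdle and Yuan (2016), CHY below, model the $\tau$-quantile of $Y_{ij}$ given $\boldsymbol X_i\in\mathbb R^p$ as $\boldsymbol X_i^\top\mathbf\Gamma_{*j}$, where $\mathbf\Gamma\in\mathbb R^{p\times m}$ has low rank. They estimate $\mathbf\Gamma$ by minimizing
$$L(\mathbf S)=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\rho_\tau(Y_{ij}-\boldsymbol X_i^\top\mathbf S_{*j})+\lambda\|\mathbf S\|_*,\qquad \rho_\tau(u)=\frac{|u|}2+\Big(\tau-\frac12\Big)u.\tag{1.1}$$
Their algorithm QISTA applies FISTA (Beck and Teboulle; 2009) to the smoothed loss of Nesterov (2005). Every step requires a singular value decomposition (SVD), so they state their statistical bounds for a finite number of steps.

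We scale the design $\mathbf X\ne0$ so that $\|\mathbf X\|^2\le n$, and set
$$\|\mathbf S\|_m=\|\mathbf S\|_{\rm F}/\sqrt m,\qquad \mathcal B_R=\{\mathbf S:\|\mathbf S\|_m\le R\},\qquad L^*=\min_{\mathcal B_R}L .$$
An *$\epsilon$-solution* is a matrix $\mathbf S\in\mathcal B_R$ with $L(\mathbf S)\le L^*+\epsilon$. When the minimizers of (1.1) and of its smoothed version lie in $\mathcal B_R$, Theorem 2.3 of CHY gives accuracy $\epsilon$ after $\mathcal O(R/\epsilon)$ steps, uniformly in $\lambda$.

That bound treats the responses as arbitrary numbers. The statistical theory of CHY, on the other hand, assumes bounded conditional densities, which make the population loss smooth. It is natural to ask how much this assumption helps in minimizing the *empirical* loss. A later version of CHY raises the related question of whether its conditions on the smoothing parameter and the number of iterations are necessary. Our answer is expressed by
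$$T_\epsilon=R\left(\sqrt{\frac{\bar f}\epsilon}+\frac{\sqrt{p/n}}\epsilon\right).\tag{1.2}$$

Our first contribution is an algorithm that finds an $\epsilon$-solution in $T_\epsilon$ steps, up to logarithmic terms, for every design and every $\lambda\geq0$ (Theorem 2.6). Thus the rate $\epsilon^{-1/2}$ of smooth optimization is available down to $\epsilon\asymp p/(n\bar f)$. Below that level the count is of order $1/\epsilon$, but is smaller than that of CHY by a factor $\sqrt{n/p}$.

Our second contribution is a lower bound showing that both terms of (1.2) are needed by any randomized method based on products with $\mathbf X$ and $\mathbf X^\top$ (Theorem 3.2). It applies for small $\lambda$, $p\le n$, $\epsilon\lesssim1/\bar f$, $R\gtrsim\sqrt{p/n}/\bar f$ and $T_\epsilon\lesssim(p/m)^{1/4}$. We also show that, for $\tau\neq1/2$, changing the fixed smoothing width of QISTA cannot give (1.2) (Proposition 3.5).

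For worst-case responses, Xin and Deng (2026) determine the deterministic matrix-vector complexity of least absolute deviation regression. Shen et al. (2023) use the smoothing effect of noise to reach statistical accuracy quickly, under distributional conditions on the design. For an arbitrary design, the closest methods are those for nearly smooth functions (Lan; 2012; Devolder et al.; 2014; Diakonikolas and Guzmán; 2024). Combined with the estimate in Section S.1.4, they give (1.2) with its second term *squared*. With $R=\bar f=1$ and $\epsilon=p/n$, both those methods and QISTA guarantee order $n/p$ steps, whereas (1.2) is of order $\sqrt{n/p}$. Interior point and row sampling methods (Portnoy and Koenker; 1997; Cohen and Peng; 2015) solve linear systems in the design and belong to a different computational model. Our setting is a smoothed analysis in the sense of Spielman and Teng (2004), with only the responses perturbed.

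Section 2 develops the algorithm and its convergence analysis. Section 3 gives the lower bounds. All proofs are in the supplementary material.

*Notations.* The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\mathbf S_{*j}$ for the $j$th column of $\mathbf S$, $x_+=\max\{x,0\}$ and $\tau_*=\min\{\tau,1-\tau\}$. The letters $c,C$ denote positive absolute constants. A *product* is an evaluation of $\mathbf{XS}$ with $\mathbf S\in\mathbb R^{p\times m}$, or of $\mathbf X^\top\mathbf\Theta$ with $\mathbf\Theta\in\mathbb R^{n\times m}$. One step of QISTA uses two products and one SVD.

## 2. Computation

Section 2.1 shows that smoothing in proportion to the current residuals is harmless. Section 2.2 adds just enough smoothing to make the curvature small. Section 2.3 combines the two.

### 2.1. Smoothing with Observation-Specific Bandwidths

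For $h>0$ let
$$\rho_{\tau,h}(u)=\rho_\tau(u)+\frac{(h-|u|)_+^2}{4h}.\tag{2.1}$$
This is the convolution of $\rho_\tau$ with a uniform kernel, as in Fernandes et al. (2021). It is convex, it majorizes $\rho_\tau$, and its derivative is Lipschitz with constant $1/(2h)$. Given bandwidths $h_{ij}>0$, let $\widetilde L$ be (1.1) with $\rho_{\tau,h_{ij}}$ in the $(i,j)$ term.

**Lemma 2.1.** *Let $r_{ij}=Y_{ij}-\boldsymbol X_i^\top\mathbf S_{*j}$ and suppose $h_{ij}\ge|r_{ij}|/2$ for all $i,j$. Then for every $\mathbf S'$,*
$$\widetilde L\Big(\frac{\mathbf S+\mathbf S'}2\Big)\le\frac{L(\mathbf S)+L(\mathbf S')}2+\frac1{2mn}\sum_{i,j}\Big(h_{ij}-\frac{|r_{ij}|}2\Big).\tag{2.2}$$

The proof is in Section S.1.1. Minimizing $\widetilde L$ therefore halves the optimization error of $\mathbf S$, and we pay only for the part of each bandwidth above $|r_{ij}|/2$.

Residual-dependent weights are familiar from reweighted least squares (Hunter and Lange; 2000) and iterative refinement (Adil et al.; 2019). Bandwidths that depend on row norms appear in Nesterov (2005) and Fercoq and Richtárik (2013). Ours depend jointly on the residuals and the geometry of the design.

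### 2.2. Choice of the Bandwidths

Let $Q_j(\boldsymbol b)=n^{-1}\sum_i\rho_\tau(Y_{ij}-\boldsymbol X_i^\top\boldsymbol b)$. Since $|r-x|+|r+x|=2\max\{|r|,|x|\}$,
$$Q_j(\boldsymbol b+\boldsymbol v)+Q_j(\boldsymbol b-\boldsymbol v)-2Q_j(\boldsymbol b)=\frac1n\sum_{i=1}^n\big(|\boldsymbol X_i^\top\boldsymbol v|-|Y_{ij}-\boldsymbol X_i^\top\boldsymbol b|\big)_+ .\tag{2.3}$$

**Definition 2.2** (Modulus of smoothness)**.** *Let $\omega(t)$ be the supremum of (2.3) over $j\le m$, $\boldsymbol b\in\mathbb R^p$ and $\|\boldsymbol v\|\le t$. For $a\ge0$ and $0<\beta\le1$, the data are* $(a,\beta)$-smooth *if $\omega(t)\le at^2+\beta t$ for all $t>0$.*

All data are $(0,1)$-smooth, because $\|\mathbf X\|^2\le n$. The following routine treats one task and does not need to know $a$ or $\beta$. Put $K=\lceil\log(2p)\rceil$.

> **Algorithm 1: Bandwidth selection**
>
> **Input:** residuals $r_1,\dots,r_n$, budget $\zeta>0$, sketch size $d$.
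>
> **Initialization:** $h_i^{(0)}=|r_i|/2+\zeta$.
>
> **For** $k=0,\dots,K-1$, with $\mathbf H_k=n^{-1}\sum_i\boldsymbol X_i\boldsymbol X_i^\top/h_i^{(k)}$:
> 1. Draw $\mathbf Z\in\mathbb R^{p\times d}$ with independent $N(0,\mathbf H_k^k)$ columns. Set $s_i=\|\mathbf Z^\top\boldsymbol X_i\|/\|\mathbf Z\|_{\rm F}$.
> 2. Find $\delta>0$ such that $n^{-1}\sum_i(\delta s_i-|r_i|/2)_+=\zeta/K$.
> 3. Set $h_i^{(k+1)}=\max\{h_i^{(k)},\delta s_i\}$ and $\Lambda_k=n^{-1}\sum_is_i^2/h_i^{(k+1)}$.
>
> **Output:** $h_i=h_i^{(K)}$ and $\Lambda=11\max_k\Lambda_k$.

Here $\mathbf H_k^k$ is the $k$th power of $\mathbf H_k$, with $\mathbf H_0^0=\mathbf I_p$. This matrix is never formed. We have $\mathbf H_k=\mathbf G^\top\mathbf G$, where $\mathbf G$ is $\mathbf X$ with rescaled rows. A column of $\mathbf Z$ is obtained from a standard normal vector by $k$ alternating multiplications with $\mathbf G$ and $\mathbf G^\top$, ending with $\mathbf G^\top$. Step 2 is solved by sorting.

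**Lemma 2.3.** *Let $r_i=Y_{ij}-\boldsymbol X_i^\top\boldsymbol b$ for some $j$ and $\boldsymbol b$. The output of Algorithm 1 has the following properties.*

*(i) $h_i\ge|r_i|/2$ for all $i$, and $n^{-1}\sum_i(h_i-|r_i|/2)\le2\zeta$.*

*(ii) With probability at least $1-2nKe^{-d/16}$, $\ \|n^{-1}\sum_i\boldsymbol X_i\boldsymbol X_i^\top/h_i\|\le\Lambda$.*

*(iii) If the data are $(a,\beta)$-smooth, then $\Lambda\le264\{a\log(e/\beta)+K\beta^2/\zeta\}$.*

The proof is in Section S.1.2. It borrows the Gaussian averaging behind the little Grothendieck inequality (see Nesterov; 1998). It also uses sketched trace potentials, as in Arora and Kale (2007) and Diakonikolas et al. (2022).

### 2.3. Algorithmic Convergence Analysis

For $0<\epsilon<R$ and $0<\eta<1$, put
$$\bar l=\lceil\log_{4/3}(R/\epsilon)\rceil,\qquad d=\lceil16\log(2nmK\bar l/\eta)\rceil .$$

> **Algorithm 2: Quantile regression with adaptive smoothing**
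>
> **Input:** $\mathbf Y,\mathbf X,\tau,\lambda,R,\epsilon,\eta$. **Initialization:** $\mathbf S_0=0$.
>
> **For** $l=0,\dots,\bar l-1$, with $\zeta_l=(3/4)^lR/8$:
> 1. For each task $j$, apply Algorithm 1 to its residuals at $\mathbf S_l$, with budget $\zeta_l$. Call the output $(h_{ij})_{i\le n}$ and $\Lambda^{(j)}$. Set $\bar\Lambda=\max_j\Lambda^{(j)}$.
> 2. Starting from $\mathbf S_l$, run $\lceil2R\sqrt{\bar\Lambda/\zeta_l}\,\rceil$ steps of FISTA for $\min_{\mathcal B_R}\widetilde L$, with step size $2m/\bar\Lambda$. Call the result $\mathbf S_{l+1}$.
>
> **Output:** $\mathbf S_{\bar l}$.

The proximal step soft-thresholds the singular values and then projects onto $\mathcal B_R$. This is valid because positive rescaling of a matrix leaves the subdifferential of the nuclear norm unchanged. Each step thus costs two products and one SVD, as in QISTA.

**Theorem 2.4** (Arbitrary responses)**.** *For any $\mathbf Y$ and $\lambda\ge0$, Algorithm 2 returns an $\epsilon$-solution with probability at least $1-\eta$. If the data are $(a,\beta)$-smooth, its total number of FISTA steps satisfies*
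$$T\le\bar l+CR\left\{\sqrt{\frac{a\log(e/\beta)}\epsilon}+\frac{\beta\sqrt{\log(2p)}}\epsilon\right\}.\tag{2.4}$$
*It uses $T$ SVDs and at most $2T+\bar l(dK^2+1)$ products.*

The proof is in Section S.1.3. Bandwidth selection adds only a polylogarithmic number of products, and no SVD.

**Remark 2.5** (Comparison with the best smoothing)**.** Suppose $\omega(t_0)\le\epsilon$ for some $t_0\ge\epsilon$. By (2.3), $\omega(\theta t)\le\theta\omega(t)$ for $0\le\theta\le1$. Second differences also satisfy $\omega(kt)\le k^2\omega(t)$ for integers $k\ge1$. The data are therefore $(4\epsilon/t_0^2,\epsilon/t_0)$-smooth, and (2.4) is $R/t_0$ up to logarithmic terms.

In particular, suppose each $Q_j$ is uniformly within $\epsilon/8$ of *some* function with $M$-Lipschitz gradient. Then $\omega(t)\le Mt^2+\epsilon/2$. Algorithm 2 needs only $R\sqrt{M/\epsilon}$ steps up to logarithmic terms, without knowing that function.

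The linear structure of (1.1) is essential. Every convex $(\beta/2)$-Lipschitz function has second differences at most $\beta t$. Yet minimizing such functions in high dimension takes order $(R\beta/\epsilon)^2$ subgradients (Nemirovsky and Yudin; 1983).

We now make the following assumption.

**(D)** (Conditional densities) For each $j$, given $\mathbf X$, the variables $Y_{1j},\dots,Y_{nj}$ are independent and have densities bounded by $\bar f$.

It follows from (A1) and the first bound in (A3) of CHY. It requires no linear quantile model, no moments and no lower bound on the densities. The tasks may depend on each other in any way.

**Theorem 2.6** (Random responses)**.** *Assume (D) and let $\gamma=\{p+\log(m/\eta)\}/n$. Given $\mathbf X$, with probability at least $1-\eta$ the data are $(2\bar f,\min\{1,C\sqrt\gamma\})$-smooth. Hence, for any $\lambda\ge0$, with probability at least $1-2\eta$ Algorithm 2 returns an $\epsilon$-solution after*
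$$T\le\bar l+CR\left\{\sqrt{\frac{\bar f\log(en)}\epsilon}+\frac{\sqrt{\gamma\log(2p)}}\epsilon\right\}\tag{2.5}$$
*FISTA steps.*

The proof is in Section S.1.4.

## 3. Lower Bounds

Section 3.1 treats all methods based on matrix products. Section 3.2 treats QISTA itself.

### 3.1. Methods Based on Matrix Products

**Definition 3.1.** *A* $T$-product method *receives $\mathbf Y$ and all scalar parameters, obtains $T$ adaptively chosen products, and returns $\widehat{\mathbf S}\in\mathcal B_R$. It may be randomized, and all other computation is free.*

The queries need not lie in the span of earlier gradients. Any number of SVDs and any nonlinear transformation of the residuals are allowed.

**Theorem 3.2.** *Let $\mathbf\Xi=(\xi_{ij})$ be any random $n\times m$ matrix with $\mathsf E\xi_{ij}^2\le\sigma^2$ for all $i,j$. Suppose that*
$$p\le n,\qquad0<\epsilon\le\sigma,\qquad R\ge23\sigma\sqrt{p/n},\qquad0\le\lambda\le\frac\epsilon{mR},$$
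*and that the integer $T\ge1$ satisfies*
$$T\le c\min\left\{\frac{\tau_*R}{\sqrt{\log n}}\Big(\frac1{\sqrt{\sigma\epsilon}}+\frac{\sqrt{p/n}}\epsilon\Big),\ \Big(\frac pm\Big)^{1/4}\right\}.\tag{3.1}$$
*For every $T$-product method there are a design with $\|\mathbf X\|^2\le n$ and a rank-one $\mathbf\Gamma\in\mathcal B_{R/4}$ such that, with $\mathbf Y=\mathbf{X\Gamma}+\mathbf\Xi$,*
$$\mathrm P\{L(\widehat{\mathbf S})>L^*+\epsilon\}\ge3/4 .$$

The proof is in Section S.2.1. It uses the classical chain matrix of first-order lower bounds (Nesterov; 2004). It also uses the reduction of adaptive queries to Krylov spaces developed by Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026); we prove the version we need.

The additional task is to keep the problem hard in the presence of noise. We place the design on a subset of the observations. For the first term of (3.1), this subset is small enough that the unresolved signal exceeds the noise on it. For the second term, it has size $p$, so that the exact minimizer interpolates the noise.

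**Remark 3.3** (Matching bounds)**.** Fix $\tau$, and let the $\xi_{ij}$ be i.i.d. normal with $\tau$-quantile zero and maximal density $\bar f$. Then (D) and the linear quantile model hold, and we may take $\sigma\asymp1/\bar f$. Under the conditions of Theorem 3.2 on $p,\epsilon,R,\lambda$, and when $T_\epsilon\lesssim(p/m)^{1/4}$, order $T_\epsilon/\sqrt{\log n}$ products are necessary. By Theorem 2.6, order $T_\epsilon\sqrt{\log n}$ products and an additive polylogarithmic term suffice.

**Remark 3.4** (Scope)**.** Some restriction on $T$ in terms of $p/m$ is unavoidable, since $\lceil p/m\rceil$ products reveal $\mathbf X$. We do not claim that the exponent $1/4$ is best. The hard designs need not be well conditioned, and their rows are not an i.i.d. sample. Theorem 3.2 therefore limits guarantees that are uniform over designs and penalty levels, such as (2.5) and Theorem 2.3 of CHY. It does not exclude faster methods for special designs or larger penalties.

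### 3.2. A Common Smoothing Parameter

For $m=1$, $\lambda=0$ and $\|\mathbf X\|^2=n$, QISTA with smoothing parameter $\kappa=h/n$ is FISTA started at zero, with step size $h$ and gradient
$$-\frac1n\sum_i\boldsymbol X_i\,\psi_h(Y_i-\boldsymbol X_i^\top\boldsymbol b).$$
Here $\psi_h(u)$ is $u/h$ truncated to $[\tau-1,\tau]$.

**Proposition 3.5.** *Let $\tau\ne1/2$. There is $c_\tau>0$ with the following property. For every $h>0$ and $T\ge1$, there is a linear quantile model with $m=1$, $p=2$, $\|\mathbf X\|^2=n$, $\|\mathbf\Gamma\|\le1$ and $\bar f=1$ in which the $T$th iterate $\mathbf\Gamma_T$ of QISTA, with $\lambda=0$ and $\kappa=h/n$, satisfies*
$$L(\mathbf\Gamma_T)-L(\mathbf\Gamma)\ge c_\tau T^{-4/3}$$
*with probability tending to one as $n\to\infty$ through even values.*

The proof is in Section S.2.3. QISTA thus needs at least order $\epsilon^{-3/4}$ steps in the worst case. For large $n$ these data are $(2,\sqrt\epsilon)$-smooth with high probability. Algorithm 2 with $R=1$ then needs only $\mathcal O(\sqrt{\log(e/\epsilon)/\epsilon})$ steps.

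## References

Adil, D., Kyng, R., Peng, R. and Sachdeva, S. (2019). Iterative refinement for $\ell_p$-norm regression, *Proceedings of SODA*.

Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs, *Proceedings of STOC*.

Beck, A. (2017). *First-Order Methods in Optimization*, SIAM.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM Journal on Imaging Sciences* **2**: 183–202.

Chao, S.-K., Härdle, W. K. and Yuan, M. (2016). Factorisable multi-task quantile regression, SFB 649 Discussion Paper 2016-057. Later version: arXiv:1507.03833.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave sampling, *Journal of the ACM* **71**.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights, *Proceedings of STOC*.

Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

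Devolder, O., Glineur, F. and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle, *Mathematical Programming* **146**: 37–75.

Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J. and Tian, K. (2022). Clustering mixture models in almost-linear time via list-decodable mean estimation, *Proceedings of STOC*.

Diakonikolas, J. and Guzmán, C. (2024). Optimization on a finer scale: Bounded local subgradient variation perspective, arXiv:2403.16317.

Fercoq, O. and Richtárik, P. (2013). Smooth minimization of nonsmooth functions with parallel coordinate descent methods, arXiv:1309.5885.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions, *Journal of Business & Economic Statistics* **39**: 338–357.

Hunter, D. R. and Lange, K. (2000). Quantile regression via an MM algorithm, *Journal of Computational and Graphical Statistics* **9**: 60–77.

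Lan, G. (2012). An optimal method for stochastic composite optimization, *Mathematical Programming* **133**: 365–397.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization, *Optimization Methods and Software* **9**: 141–160.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*, Kluwer.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions, *Mathematical Programming* **103**: 127–152.

Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise, *Statistical Science* **12**: 279–300.

Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874.

Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression, arXiv:2305.06199.

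Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms, *Journal of the ACM* **51**: 385–463.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer.

Xin, B. and Deng, Q. (2026). Optimal first-order methods for a class of structured Hölder-smooth problems, arXiv:2610.21595.

# SUPPLEMENTARY MATERIAL

Section S.1 proves the results of Section 2, and Section S.2 those of Section 3. Section S.3 states the standard facts that we use.

## S.1: Proofs for Algorithmic Convergence Analysis

### S.1.1. Proof of Lemma 2.1

From (2.1), $\rho_{\tau,h}(u)\le(\tau-\frac12)u+\frac12\max\{h,|u|\}$. If $h\ge|r|/2$, then
$$\max\Big\{h,\frac{|r+r'|}2\Big\}\le\frac{|r|+|r'|}2+\Big(h-\frac{|r|}2\Big).$$
Therefore
$$\rho_{\tau,h}\Big(\frac{r+r'}2\Big)\le\frac{\rho_\tau(r)+\rho_\tau(r')}2+\frac12\Big(h-\frac{|r|}2\Big).$$
Apply this to the residuals of $\mathbf S$ and $\mathbf S'$, average over $i,j$, and use the convexity of the nuclear norm. □

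### S.1.2. Proof of Lemma 2.3

In a given round, put $\varphi(t)=n^{-1}\sum_i(ts_i-|r_i|/2)_+$. Since $\mathbf X\ne0$, almost surely some $s_i$ is positive. So $\varphi$ is continuous and unbounded with $\varphi(0)=0$, and Step 2 has a solution.

*(i)* The initial average excess over $|r_i|/2$ is $\zeta$. Each of the $K$ rounds only increases the bandwidths, and adds at most $\varphi(\delta)=\zeta/K$ to their average.

*(ii)* We first note that if $0\preceq\mathbf B\preceq\mathbf A$ and $k\ge0$ is an integer, then
$$\operatorname{tr}\mathbf B^{k+1}\le\operatorname{tr}(\mathbf A^k\mathbf B).\tag{S.1.1}$$
Indeed, let $\boldsymbol u$ be a unit eigenvector of $\mathbf B$ with eigenvalue $\mu$. Jensen's inequality gives $\boldsymbol u^\top\mathbf A^k\boldsymbol u\ge(\boldsymbol u^\top\mathbf A\boldsymbol u)^k\ge\mu^k$. Multiply by $\mu$ and sum over an eigenbasis.

Condition on the rounds before round $k$. By Lemma S.3.3, outside an event of probability $(n+1)e^{-d/16}$,
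$$\|\mathbf Z\|_{\rm F}^2\le2d\operatorname{tr}\mathbf H_k^k,\qquad\|\mathbf Z^\top\boldsymbol X_i\|^2\ge\frac d2\,\boldsymbol X_i^\top\mathbf H_k^k\boldsymbol X_i\quad\text{for all }i.$$
Then $\boldsymbol X_i^\top\mathbf H_k^k\boldsymbol X_i\le4s_i^2\operatorname{tr}\mathbf H_k^k$. As $\mathbf H_{k+1}\preceq\mathbf H_k$, (S.1.1) yields
$$\operatorname{tr}\mathbf H_{k+1}^{k+1}\le\operatorname{tr}(\mathbf H_k^k\mathbf H_{k+1})=\frac1n\sum_i\frac{\boldsymbol X_i^\top\mathbf H_k^k\boldsymbol X_i}{h_i^{(k+1)}}\le4\Lambda_k\operatorname{tr}\mathbf H_k^k .$$
Take a union bound over the $K$ rounds and start from $\operatorname{tr}\mathbf H_0^0=p$. This gives
$$\|\mathbf H_K\|\le4p^{1/K}\max_k\Lambda_k\le4e\max_k\Lambda_k\le\Lambda .$$

*(iii)* Fix a round and its matrix $\mathbf Z$. For $t>0$ let $\boldsymbol v=\sqrt{2\pi}\,t\,\mathbf Z\boldsymbol g/\|\mathbf Z\|_{\rm F}$, where $\boldsymbol g\sim N(0,\mathbf I_d)$. Then $\mathsf E|\boldsymbol X_i^\top\boldsymbol v|=2ts_i$ and $\mathsf E\|\boldsymbol v\|^2=2\pi t^2$. By Jensen's inequality and (2.3),
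$$\varphi(t)\le\frac1{2n}\sum_i\mathsf E\big(|\boldsymbol X_i^\top\boldsymbol v|-|r_i|\big)_+\le\frac12\mathsf E\,\omega(\|\boldsymbol v\|)\le4at^2+2\beta t.\tag{S.1.2}$$
Also $\varphi(t)\le t$, because $n^{-1}\sum_is_i^2\le\|\mathbf X\|^2/n\le1$.

For $s>0$ and $x\ge0$,
$$\frac{s^2}{\max\{x,\delta s\}}\le2\int_\delta^\infty(ts-x)_+\,t^{-3}\,dt .$$
Indeed, the right side equals $s^2/x$ if $x\ge\delta s$, and $2s/\delta-x/\delta^2$ otherwise. Since $h_i^{(k+1)}\ge\max\{|r_i|/2,\delta s_i\}$, we obtain
$$\Lambda_k\le2\int_\delta^\infty\frac{\varphi(t)}{t^3}\,dt\le\frac{4\beta}\delta+2\int_\delta^\infty\min\Big\{\frac{4a}t,\frac1{t^2}\Big\}dt .$$
The last integral vanishes if $a=0$. Otherwise it is at most
$$4a\Big\{1+\Big(\log\frac1{4a\delta}\Big)_+\Big\}\le4a\log\frac e\beta+\frac\beta\delta ,$$
where we used $(\log y)_+\le\log(1/\beta)+\beta y$. Hence $\Lambda_k\le6\beta/\delta+8a\log(e/\beta)$.

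Finally, (S.1.2) gives $\zeta/K\le4a\delta^2+2\beta\delta$. One of the two terms is at least $\zeta/(2K)$, so
$$\frac\beta\delta\le\max\Big\{\frac{4K\beta^2}\zeta,\sqrt{\frac{8aK\beta^2}\zeta}\Big\}\le\frac{4K\beta^2}\zeta+a .$$
Thus $\Lambda_k\le24K\beta^2/\zeta+14a\log(e/\beta)$, and (iii) follows. □

### S.1.3. Proof of Theorem 2.4

There are $m\bar l$ calls of Algorithm 1, each with fresh randomness. By the choice of $d$, the conclusion of Lemma 2.3(ii) holds in all of them with probability at least $1-\eta$. On this event we prove by induction that
$$L(\mathbf S_l)-L^*\le8\zeta_l=(3/4)^lR .$$

For $l=0$, the loss is 1-Lipschitz and the penalty is nonnegative. So for $\mathbf S\in\mathcal B_R$,
$$L(0)-L(\mathbf S)\le\frac1{mn}\sum_{i,j}|\boldsymbol X_i^\top\mathbf S_{*j}|\le\|\mathbf S\|_m\le R .$$

At stage $l$, apply Lemma 2.1 with $\mathbf S=\mathbf S_l$ and with $\mathbf S'$ a minimizer of $L$ over $\mathcal B_R$. Together with Lemma 2.3(i), this gives
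$$\min_{\mathcal B_R}\widetilde L\le L^*+4\zeta_l+\zeta_l .$$
The smooth part of $\widetilde L$ separates over columns. By Lemma 2.3(ii), its gradient is Lipschitz in Frobenius norm with constant $\bar\Lambda/(2m)$. The squared Frobenius diameter of $\mathcal B_R$ is $4mR^2$. By Lemma S.3.1, the error after $t$ FISTA steps is at most $4\bar\Lambda R^2/t^2$, which is at most $\zeta_l$ for the prescribed $t$. Hence
$$L(\mathbf S_{l+1})\le\widetilde L(\mathbf S_{l+1})\le L^*+6\zeta_l=L^*+8\zeta_{l+1}.$$
This completes the induction, and $\mathbf S_{\bar l}$ is an $\epsilon$-solution.

By Lemma 2.3(iii), stage $l$ takes at most
$$1+CR\big\{\sqrt{a\log(e/\beta)/\zeta_l}+\beta\sqrt K/\zeta_l\big\}$$
steps. The $\zeta_l$ decrease geometrically and exceed $\epsilon/8$ for $l<\bar l$. Summing gives (2.4).

Each stage needs one product for the residuals. The $m$ calls of Algorithm 1 run side by side, with one column of each product assigned to each task. Round $k$ uses $d(k+1)$ products to obtain $\mathbf Z$ and $\mathbf{XZ}$. All rounds together use at most $dK^2$. □

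### S.1.4. Proof of Theorem 2.6

Condition on $\mathbf X$ and fix $j$. Let $\chi_i(\boldsymbol b)=\mathbf 1\{Y_{ij}\le\boldsymbol X_i^\top\boldsymbol b\}$ and
$$D_j=\sup_{\boldsymbol b}\Big\|\frac1n\sum_i\boldsymbol X_i\{\chi_i(\boldsymbol b)-\mathsf E\chi_i(\boldsymbol b)\}\Big\| .$$
For real $x$ and $r$, we have $(|x|-|r|)_+\le x(\mathbf 1\{r\le x\}-\mathbf 1\{r\le-x\})$. By (D), the second difference (2.3) is therefore at most
$$\frac1n\sum_i\boldsymbol X_i^\top\boldsymbol v\,\{\chi_i(\boldsymbol b+\boldsymbol v)-\chi_i(\boldsymbol b-\boldsymbol v)\}\le\frac{2\bar f}n\|\mathbf X\boldsymbol v\|^2+2D_j\|\boldsymbol v\| .$$
Thus $\omega(t)\le2\bar ft^2+2t\max_jD_j$.

To bound $D_j$, fix a unit vector $\boldsymbol u$ and put $w_i=\boldsymbol X_i^\top\boldsymbol u/n$, so that $\sum_iw_i^2\le1/n$. Let
$$D_{j,\boldsymbol u}=\sup_{\boldsymbol b}\Big|\sum_iw_i\{\chi_i(\boldsymbol b)-\mathsf E\chi_i(\boldsymbol b)\}\Big| .$$
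Given the responses, the sets $\{i:\chi_i(\boldsymbol b)=1\}$ are cut out by homogeneous half-spaces in $\mathbb R^{p+1}$. They form a class of VC dimension at most $p+1$. Symmetrization and Lemma S.3.2 give $\mathsf ED_{j,\boldsymbol u}\le C\sqrt{p/n}$.

Changing $Y_{ij}$ changes $D_{j,\boldsymbol u}$ by at most $|w_i|$. The bounded differences inequality yields
$$\mathrm P\{D_{j,\boldsymbol u}>C\sqrt{p/n}+t\}\le e^{-2nt^2}.$$
Take a $1/2$-net of the unit sphere with at most $5^p$ points. Then $D_j\le2\max_{\boldsymbol u}D_{j,\boldsymbol u}$, the maximum being over the net. A union bound over the net and the tasks gives $\max_jD_j\le C\sqrt\gamma$ with probability at least $1-\eta$.

Since also $\omega(t)\le t$, the first claim follows. We may take $C\ge1$, so that $\beta=\min\{1,C\sqrt\gamma\}\ge n^{-1/2}$. Theorem 2.4 now gives (2.5). □

## S.2: Proofs for Lower Bounds

### S.2.1. Proof of Theorem 3.2

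We construct a random pair $(\mathbf X,\mathbf\Gamma)$, independent of $\mathbf\Xi$, on which every method fails with probability at least $3/4$. Averaging then gives a fixed pair for each method.

*Construction.* Put
$$q=T+1,\qquad N=12800\,mq^2,\qquad\Delta=\frac{\tau_*R}{184\,T\sqrt{\log n}},$$
$$\alpha=\min\Big\{1,\frac\Delta{32\sigma}\Big\},\qquad n_0=\max\{p,\lfloor\alpha^2n\rfloor\}.$$
Then $p\le n_0\le n$ and $n_0\ge\alpha^2n/2$. For small $c$, (3.1) implies $12Nq^2\le p$.

Let $\mathbf B$ be the $2q\times2q$ matrix with $(\mathbf B\boldsymbol x)_k=(x_k-x_{k-1})/2$, where $x_0=0$. Let $\mathbf A\in\mathbb R^{n_0\times p}$ have
$$\operatorname{diag}(\mathbf B\otimes\mathbf I_N,\ \mathbf I_{p-2qN})$$
as its first $p$ rows, and zeros below. Then $\|\mathbf A\|\le1$.

For a vector $\boldsymbol z$ in $\mathbb R^p$ or $\mathbb R^{n_0}$, split the first $2qN$ coordinates into blocks $\boldsymbol z[1],\dots,\boldsymbol z[2q]\in\mathbb R^N$. Fix a unit vector $\mathbf e\in\mathbb R^N$, and let $\theta_k=\min\{q,2q+1-k\}$. Define unit vectors $\boldsymbol b_0\in\mathbb R^p$ and $\boldsymbol w\in\mathbb R^{n_0}$ by
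$$\boldsymbol b_0[k]=\frac{\mathbf e}{\sqrt{2q}},\qquad\boldsymbol w[k]=\frac{\theta_k\mathbf e}{\|\boldsymbol\theta\|},\qquad k=1,\dots,2q,$$
with all other coordinates zero.

Let $\mathbf U\in O(n_0)$ and $\mathbf V\in O(p)$ be independent Haar matrices. The first $n_0$ rows of $\mathbf X$ are $\sqrt n\,\mathbf{UAV}^\top$, and the other rows are zero. Every column of $\mathbf\Gamma$ equals $(R/4)\mathbf V\boldsymbol b_0$.

Write $\boldsymbol\xi_j=(\xi_{ij})_{i\le n_0}$ and
$$Q^0(\mathbf S)=\frac1{mn}\sum_{j\le m}\sum_{i\le n_0}\rho_\tau(Y_{ij}-\boldsymbol X_i^\top\mathbf S_{*j}).$$
The remaining rows contribute to $L$ a term that does not depend on $\mathbf S$.

*The loss of the output.* The vector $\boldsymbol u=\mathbf U\boldsymbol w$ is uniform on the unit sphere and independent of $\mathbf\Xi$. Each of the following three inequalities holds with probability at least $15/16$:
$$\frac1m\sum_j\big\langle\boldsymbol w,\mathbf{AV}^\top(\mathbf\Gamma_{*j}-\widehat{\mathbf S}_{*j})\big\rangle\ge\frac R{46T},\tag{S.2.1}$$
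$$\|\boldsymbol u\|_\infty\le2\sqrt{\frac{\log n}{n_0}},\qquad\frac1m\sum_j|\langle\boldsymbol u,\boldsymbol\xi_j\rangle|\le16\sigma .$$
The first is Lemma S.2.1 below. The second follows from Lemma S.3.3 and $n\ge32$. The third is Markov's inequality, since $\mathsf E\langle\boldsymbol u,\boldsymbol\xi_j\rangle^2\le\sigma^2$.

We have $\sqrt nR\ge23\sigma\sqrt p$ and $\sqrt p\ge64T$, so $16\sigma\le\sqrt nR/(92T)$. For every $\boldsymbol z\in\mathbb R^{n_0}$,
$$\sum_i\rho_\tau(z_i)\ge\tau_*\|\boldsymbol z\|_1\ge\tau_*\langle\boldsymbol u,\boldsymbol z\rangle/\|\boldsymbol u\|_\infty .$$
When the three inequalities hold, applying this to the residual vectors gives
$$Q^0(\widehat{\mathbf S})\ge\frac{\tau_*}{n\|\boldsymbol u\|_\infty}\Big(\frac{\sqrt nR}{46T}-16\sigma\Big)\ge\sqrt{\frac{n_0}n}\,\Delta.\tag{S.2.2}$$

*A better matrix.* We claim that, with probability at least $15/16$, some $\mathbf S^\circ\in\mathcal B_{R/2}$ satisfies
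$$Q^0(\mathbf S^\circ)\le\frac12\sqrt{\frac{n_0}n}\,\Delta.\tag{S.2.3}$$

If $n_0>p$, take $\mathbf S^\circ=\mathbf\Gamma$. By Markov's inequality, $Q^0(\mathbf\Gamma)\le16\sigma n_0/n$ with probability at least $15/16$. In this case $\sqrt{n_0/n}\le\alpha\le\Delta/(32\sigma)$, so (S.2.3) follows.

If $n_0=p$, then $\mathbf A$ is invertible. Take
$$\mathbf S^\circ_{*j}=\mathbf\Gamma_{*j}+n^{-1/2}\mathbf{VA}^{-1}\mathbf U^\top\boldsymbol\xi_j ,$$
so that $Q^0(\mathbf S^\circ)=0$. The matrix $\mathbf B^{-1}$ is lower triangular, and its entries on and below the diagonal equal 2. Hence $\|\mathbf A^{-1}\|_{\rm F}^2\le p+12Nq^2\le2p$. By rotation invariance,
$$\mathsf E\|\mathbf S^\circ-\mathbf\Gamma\|_m^2=\frac1{mn}\sum_j\frac{\|\mathbf A^{-1}\|_{\rm F}^2}p\,\mathsf E\|\boldsymbol\xi_j\|^2\le\frac{2\sigma^2p}n .$$
With probability at least $15/16$, this squared distance is at most $32\sigma^2p/n\le R^2/16$. Then $\mathbf S^\circ\in\mathcal B_{R/2}$, which proves the claim.

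*Conclusion.* We have $\lambda\|\mathbf S^\circ\|_*\le\lambda m\|\mathbf S^\circ\|_m\le\epsilon/2$. By (S.2.2) and (S.2.3), with probability at least $3/4$,
$$L(\widehat{\mathbf S})-L^*\ge\frac\Delta2\sqrt{\frac{n_0}n}-\frac\epsilon2\ge\frac\Delta3\max\Big\{\sqrt{\frac pn},\alpha\Big\}-\frac\epsilon2 .$$
For small $c$, (3.1) gives $\Delta\ge16\min\{\epsilon\sqrt{n/p},\sqrt{\sigma\epsilon}\}$. If the first entry is the minimum, then $\Delta\sqrt{p/n}\ge16\epsilon$. Otherwise, using $\epsilon\le\sigma$,
$$\Delta\alpha=\min\{\Delta,\Delta^2/(32\sigma)\}\ge8\epsilon .$$
In both cases $L(\widehat{\mathbf S})-L^*>\epsilon$. □

### S.2.2. Technical Details for Theorem 3.2

**Lemma S.2.1.** *In the construction above, every $T$-product method satisfies (S.2.1) with probability at least $15/16$.*

*Proof.* Condition on $\mathbf\Xi$ and on the random seed of the method. Then $\mathbf Y$ is a function of $\mathbf{UA}\boldsymbol b_0$.

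We generate $\mathbf U$ and $\mathbf V$ gradually. At any time there are subspaces $E\subset\mathbb R^{n_0}$ and $F\subset\mathbb R^p$, determined by the history, on which $\mathbf U$ and $\mathbf V$ have been revealed. Given the history, the two matrices are independent and uniform among the orthogonal matrices with these restrictions. Initially $E=\operatorname{span}(\mathbf A\boldsymbol b_0)$ and $F=\{0\}$.

By invariance of Haar measure, the following two operations preserve this description. So do their counterparts with the roles of $(\mathbf U,E)$ and $(\mathbf V,F)$ exchanged.

(a) *Reveal $\mathbf V^\top\boldsymbol x$ for a known $\boldsymbol x$, and add it to $F$.* Write $\boldsymbol x=\boldsymbol x'+\boldsymbol x''$ with $\boldsymbol x'\in\mathbf VF$ and $\boldsymbol x''\perp\mathbf VF$. The vector $\mathbf V^\top\boldsymbol x'\in F$ is known. The vector $\mathbf V^\top\boldsymbol x''$ is uniform on the sphere of radius $\|\boldsymbol x''\|$ in $F^\perp$. We generate it by projecting a fresh standard normal vector $\boldsymbol g$ onto $F^\perp$ and rescaling. The new subspace is contained in $F+\operatorname{span}(\boldsymbol g)$.

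(b) *Reveal $\mathbf U\boldsymbol z$ for a known $\boldsymbol z$, and add $\boldsymbol z$ to $E$.*

To answer a query $\mathbf{XS}$, first apply (a) to all columns of $\mathbf S$. Then apply (b) to all columns of $\mathbf{AV}^\top\mathbf S$. A query $\mathbf X^\top\mathbf\Theta$ is answered in the same way with the roles exchanged, using the first $n_0$ rows of $\mathbf\Theta$. At the end, apply (a) to the columns of $\widehat{\mathbf S}$ and complete $\mathbf U,\mathbf V$ uniformly. This produces the correct joint law of $(\mathbf U,\mathbf V,\widehat{\mathbf S})$.

Operations of type (a) use at most $mq$ normal vectors. Draw them in advance in $\mathbb R^{n_0}$, and use the first $p$ coordinates when a vector in $\mathbb R^p$ is needed. Let $\mathcal W\subset\mathbb R^N$ be the span of all their blocks, and let $\mathbf P$ be the projection onto it. The law of $\mathcal W$ is rotation invariant, and its dimension is at most $2mq^2$. So $\mathsf E\|\mathbf{Pe}\|^2\le2mq^2/N$, and Markov's inequality gives
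$$\mathrm P\{\|\mathbf{Pe}\|>1/20\}\le1/16 .$$

After $t$ products, every $\boldsymbol z$ in $E$ or $F$ satisfies $\boldsymbol z[k]\in\mathcal W$ for $t+1<k\le2q$. This holds for $t=0$, since $\mathbf A\boldsymbol b_0$ is supported on the first block. Operation (a) preserves the property. Multiplication by $\mathbf A$ or $\mathbf A^\top$ couples only adjacent blocks, so each product advances the index by at most one. Consequently,
$$(\mathbf V^\top\widehat{\mathbf S}_{*j})[k]\in\mathcal W\qquad\text{for all }j\le m\text{ and }q<k\le2q.\tag{S.2.4}$$

The first $q$ entries of $\mathbf B^\top\boldsymbol\theta$ are $0$, and the last $q$ are $1/2$. Thus
$$\langle\boldsymbol w,\mathbf A\boldsymbol z\rangle=\frac1{2\|\boldsymbol\theta\|}\sum_{k=q+1}^{2q}\langle\mathbf e,\boldsymbol z[k]\rangle .$$
For $\boldsymbol z=\mathbf V^\top\mathbf\Gamma_{*j}$, the sum equals $R\sqrt q/(4\sqrt2)$. For $\boldsymbol z=\mathbf V^\top\widehat{\mathbf S}_{*j}$, it is at most $\|\mathbf{Pe}\|\sqrt q\,\|\widehat{\mathbf S}_{*j}\|$ by (S.2.4). Moreover, $m^{-1}\sum_j\|\widehat{\mathbf S}_{*j}\|\le R$ and $\|\boldsymbol\theta\|\le q\sqrt{2q}$. When $\|\mathbf{Pe}\|\le1/20$, the left side of (S.2.1) is therefore at least
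$$\frac{R\sqrt q}{2q\sqrt{2q}}\Big(\frac1{4\sqrt2}-\frac1{20}\Big)\ge\frac R{23q}\ge\frac R{46T}.\qquad\square$$

### S.2.3. Proof of Proposition 3.5

By a change of sign we may assume $\nu=\tau-1/2>0$. Let $W,W'$ be independent and uniform on $[\tau-1,\tau]$. Let the errors $\xi_i$ be i.i.d. copies of $-W'$. They have density at most 1 and $\tau$-quantile zero.

*The smoothing bias.* Since $\psi_h(u)=\tau-\mathrm P(hW\ge u)$, the function
$$\phi(z)=\mathsf E\psi_h(z+\xi_1)=\tau-\mathrm P(W'+hW\ge z)$$
is 1-Lipschitz. It vanishes at $z_h=(1+h)\nu-x_h$, where $x_h$ is the $\tau$-quantile of the centered sum $W'+hW-(1+h)\nu$.

This sum has a symmetric trapezoidal density of height $1/\max\{1,h\}$. Hence $x_h\ge\nu\max\{1,h\}$, with equality for all sufficiently small or large $h$. Its distribution function is concave and not affine on $[0,(1+h)/2]$. It therefore lies strictly above its chord in the interior, which gives $x_h<(1+h)\nu$. By continuity there is $c'_\tau>0$ such that
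$$c'_\tau\min\{1,h\}\le z_h\le\tfrac12\min\{1,h\}\qquad\text{for all }h>0.\tag{S.2.5}$$

*The model.* For $s,g\in(0,1]$, take $\boldsymbol X_i=((-1)^i,s)^\top$, $\mathbf\Gamma=(0,g)^\top$ and $Y_i=sg+\xi_i$. Then $\|\mathbf X\|^2=n$ for even $n$.

The empirical gradients are Lipschitz uniformly in $n$. By the law of large numbers they converge locally uniformly to their expectation, which at $(0,b)^\top$ equals $(0,-s\phi(s(g-b)))^\top$. So the first $T$ iterates converge in probability to the iterates $(0,b_t)^\top$ of the population recursion. It follows that $L(\mathbf\Gamma_T)-L(\mathbf\Gamma)$ converges in probability to $\mathcal E(s(g-b_T))$, where
$$\mathcal E(z)=\mathsf E\{\rho_\tau(z+\xi_1)-\rho_\tau(\xi_1)\}.$$
This function is nondecreasing on $[0,\infty)$ and equals $z^2/2$ on $[0,\tau]$. Put $s_0=T^{-2/3}/2$.

*Case I: $h>s_0$.* Take $s=1$ and $g=z_h$. The population gradient vanishes at zero, so $b_T=0$. By (S.2.5), the limit is $z_h^2/2\ge(c'_\tau s_0)^2/2$.

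*Case II: $h\le s_0$.* Take $s=s_0$ and $g=1$. For $|b|\le1/4$, (S.2.5) shows that a gradient step has length at most
$$hs\,|s(1-b)-z_h|\le2s^3 .$$
The momentum coefficients of FISTA lie in $[0,1]$. By induction on $t\le T$, we have $|b_t-b_{t-1}|\le2s^3t$, and both $b_t$ and the $t$th extrapolated point are bounded in absolute value by $s^3t(t+1)\le1/4$. The limit is therefore at least $\mathcal E(s_0/2)=s_0^2/8$.

In both cases the limit is at least a positive multiple of $T^{-4/3}$, with a constant depending only on $\tau$. □

## S.3: Auxiliary Lemmas

**Lemma S.3.1** (Beck and Teboulle; 2009; Theorem 10.34 of Beck; 2017)**.** *Let $f$ be convex with $M$-Lipschitz gradient, let $g$ be proper, closed and convex, and let $x^*$ minimize $f+g$. The iterates of FISTA with step size $1/M$ satisfy*
$$(f+g)(x_t)-(f+g)(x^*)\le\frac{2M\|x_0-x^*\|^2}{(t+1)^2}.$$

**Lemma S.3.2.** *Let $\mathcal C$ be a class of subsets of $\{1,\dots,n\}$ with VC dimension at most $v$, where $v\geq1$. For independent Rademacher variables $\varepsilon_i$ and any $\boldsymbol w\in\mathbb R^n$,*
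$$\mathsf E\sup_{A\in\mathcal C}\Big|\sum_{i\in A}\varepsilon_iw_i\Big|\le C\sqrt v\,\|\boldsymbol w\| .$$

This combines Corollary 2.2.8 and Theorem 2.6.4 of van der Vaart and Wellner (1996). The latter is applied to the probability weights $w_i^2/\|\boldsymbol w\|^2$.

**Lemma S.3.3.** *If $Z$ is a convex combination of $\chi^2_d$ variables, then $\mathrm P(Z<d/2)$ and $\mathrm P(Z>2d)$ are each at most $e^{-d/16}$. If $\boldsymbol u$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathrm P(|u_1|>t)\le2e^{-kt^2/2}$.*

The first statement is the Chernoff bound for $\chi^2_d$, combined with Jensen's inequality for the moment generating function. The second is the standard bound on the measure of a spherical cap.
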